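# Regression Trees with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much information a regression tree must pass from a node to its daughters in order to be statistically optimal in high dimensions. Most tree methods pass none, while reinforcement learning trees (Zhu et al., 2012) pass lists of muted and protected variables. We say that a splitting rule has memory $k$ if its messages are about as long as the names of $k$ variables. Computation within a node is unrestricted. There are three results. First, for $\alpha$-Hölder functions of $s$ out of $p$ variables, the minimax risk of symmetric rules with balanced cuts and memory $k$ is of exact order
$$n^{-2\alpha/(2\alpha+s)}+(\log p/n)^{2\alpha/(2\alpha+(s-k)_+)}.$$
Thus a tree without memory loses a factor $\log p$ in sample size, each remembered name removes one dimension from the second term, and honest forest averaging cannot replace memory. Second, a single tree without memory suffers this loss at every nondegenerate smooth function, including linear ones. Last, for binary covariates we find the exact trade-off with no symmetry or balance condition, along with a lower bound that applies to Breiman's original forest.

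*Keywords and phrases:* Tree Methods, Random Forests, Variable Muting, Minimax Rate, Communication Constraints.

## 1. Introduction

Sparse regression involves two tasks: finding the $s$ strong variables among $p$ candidates, and estimating a function of them. The first task needs to be solved only once. Accordingly, the minimax risk for an $\alpha$-Hölder function with fixed $s$ is a sum, $n^{-2\alpha/(2\alpha+s)}+\log p/n$ (Yang and Tokdar, 2015). A tree, however, selects a variable afresh at every node, from fewer and fewer observations. We ask what this repetition costs, and how much a node must be told by its parent to avoid the cost. We begin with the work that leads to this question.

In classification and regression trees (CART; Breiman et al., 1984), random forests (Breiman, 2001) and extremely randomized trees (Geurts et al., 2006), each split is computed from the data in the current node. The same is true of look-ahead rules (Gao et al., 2026). It is even true of globally optimal penalized trees (Donoho, 1997; Scott and Nowak, 2006), because dynamic programming reduces them to a computation within each node.

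The ability of such methods to exploit sparsity has been studied extensively. Biau (2012) obtained a rate free of $p$ by assuming that the splits concentrate on the strong variables. High-dimensional guarantees for greedy splitting were given by Syrgkanis and Zampetakis (2020), Chi et al. (2022), Klusowski and Tian (2024) and Xu, Cai and Tan (2026). Optimal trees were analyzed by Xu, Ghosh and Tan (2026). Bounds that hold without a minimal signal strength typically charge $\log p$ for every split. For example, Tan et al. (2024) bound the risk of least squares trees on binary covariates by $O(2^s\log p/n)$. Existing lower bounds concern other obstacles, such as the absence of marginal effects (Tan et al., 2024) or additive structure (Tan et al., 2022). They leave open whether a better splitting criterion could avoid the repeated charge.

Zhu et al. (2012) argued that it could not, because a deep node has too few observations to recognize a strong variable whatever model is fitted there. Their reinforcement learning trees (RLT) therefore let each node inherit a muted set and a protected set of variables. To our knowledge, it has not been proved that such inheritance is necessary, or how the best possible error depends on the number of variables inherited.

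In this paper, we answer both questions. Each node may perform any computation on its own data, and may send each daughter an arbitrary message of about $k\log_2p$ bits. Under the conditions of Sections 3 and 4, the best worst-case risk is, up to constants,
$$R_k=n^{-\frac{2\alpha}{2\alpha+s}}+\Big(\frac{\log p}{n}\Big)^{\frac{2\alpha}{2\alpha+(s-k)_+}}.\tag{1.1}$$
At $k=0$ this is the $s$-dimensional rate with $n$ replaced by $n/\log p$. For $k\ge s$ it is the minimax rate over all estimators.

The main contribution is the lower bound. It is easy to see that a *fixed* small cell cannot identify a strong variable. The nodes of a tree, however, are chosen from the same data. By selecting one of $p$ noise variables to split on, a parent can arrange that a particular variable looks important in its daughter. The data themselves then carry a message, and a union bound over the roughly $p^t$ possible nodes at depth $t$ gives nothing. We show that this hidden channel cannot be sustained. A split supplies at most one name's worth of evidence, but it creates two daughters that each need the name.

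Rules that see only the data in a node were studied by Biau and Devroye (2013), who proved that such "cellular" classifiers can be universally consistent. Minimax rates under message constraints are familiar from distributed estimation (Zhang et al., 2013; Szabó and van Zanten, 2020). There the local samples are fixed in advance, whereas here the sender chooses the receiver's sample. Our upper bound uses complexity regularization (Barron, 1991), together with the known idea of making previously selected variables cheaper (Deng and Runger, 2012; Linero, 2018). Near-minimax rates for trees that share a globally selected set of variables were obtained by Ročková and van der Pas (2020).

Section 2 gives the model, and Section 3 defines memory and describes an optimal rule. The theorems are stated in Section 4 and applied to existing methods in Section 5. Section 6 discusses tuning and limitations. All proofs are in the Appendix.

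## 2. Statistical model

We observe i.i.d. pairs $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with $Y_i=f(\mathbf X_i)+\epsilon_i$. The errors are standard normal and independent of the covariates. Except in Theorem 4.7, $\mathbf X_i$ is uniform on $[0,1]^p$. The function $f$ is bounded and depends only on a set $\mathcal S$ of $s$ strong variables. The others are noise variables. Our $s$ and $k$ play the roles of $p_1$ and $p_0$ in Zhu et al. (2012).

For $0<\alpha\le1$, let $\mathcal F(\alpha,s)$ be the class of such functions, with any $\mathcal S$, for which $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^\alpha$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the covariate distribution.

For a node $A$, let $|A|$ be its volume, $n_A$ its sample size, and $\mathrm{osc}_Af=\sup_Af-\inf_Af$. For a tree $T$, the function $\Pi_Tf$ equals the mean of $f$ on each terminal node.

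## 3. Trees with memory

### 3.1. Splitting rules

Fix $q\in(0,1/2]$ and integers $K\ge1$ and $D\ge3$. A node is a hyperrectangle $A=\prod_j(a_j,b_j]$ together with an address, which is a word in $\{L,R\}$ whose length is the depth. Its standardized data are
$$\mathcal D_A=\{(i,\mathbf Z_i,Y_i):\mathbf X_i\in A\},\qquad Z_i^{(j)}=\frac{X_i^{(j)}-a_j}{b_j-a_j}.$$
Every address carries a random seed. The seeds are independent of one another and of the data. For each variable $j$, the seed determines a set $\mathcal C_j\subset[q,1-q]$ of at most $K$ candidate cuts.

**DEFINITION 3.1.** *A rule with memory $k$ consists of a set $\mathcal M$ of at most $K(p+1)^k$ messages and a measurable decision map. Given the address, $\mathcal D_A$, the seed and the incoming message, the map either stops or returns $(j,c,m_L,m_R)$, with $c\in\mathcal C_j$ and $m_L,m_R\in\mathcal M$. In the latter case $A$ is split at $Z^{(j)}=c$, and the daughters receive $m_L$ and $m_R$. The rule must stop at depth $D$. The message received by the root may depend on the data in any way.*

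**REMARK 3.2.** A message can hold a list of up to $k$ variables, together with a tuning parameter or counter that takes $K$ values. Standardization reflects the fact that the usual splitting criteria do not depend on the units of the covariates. A rule that inspected the side lengths of $A$ would be reading the list of earlier splitting variables, and we count that list as memory. Since the labels $i$ are visible, bootstrapping and subsampling are covered by conditioning on the resampling weights.

A *tree estimator* is any estimator that is constant on the terminal nodes of the fitted tree. Its values may use all the data, so every form of pruning or shrinkage is allowed.

An *honest forest* (cf. Wager and Athey, 2018) is an average of any number of trees. Each tree is grown from a subsample chosen independently of the data. It predicts by the mean response of the remaining observations in the terminal node, or by zero if there are none.

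### 3.2. A rule with a protected list

Table 1 gives the rule that attains (1.1). Its message is a list of protected variables. Naming a variable costs about $\log p$, while reusing a protected variable has a cost that does not involve $p$. The rule does not need to know $s$ or $\alpha$.

**TABLE 1.** *The protected-list rule*

| Step | Description |
|---|---|
| 1 | The root receives the empty list. |
| 2 | A node may append $w\ge0$ variable names to its list, keeping the length at most $k$. It pays $4+w\log(2p)$. |
| 3 | It then takes one action: (a) stop, at no further cost; (b) split at the midpoint of the $i$th listed variable, at cost $\log\{i(i+1)\}$; or (c) split at the midpoint of any variable, at cost $\log p$. Both daughters receive the current list. |
| 4 | A terminal node $A$ takes a value in $[-1,1]$ that is an integer multiple of $(n\lvert A\rvert)^{-1/2}$. |
| 5 | Let $L(T)$ be the total cost of a tree of depth at most $D$, labeled with these choices, and let $g$ be its fitted function. Minimize $\sum_i(Y_i-g(\mathbf X_i))^2+4L(T)$. |

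The criterion is additive over nodes, and $|A|$ is determined by the depth. Hence the optimal choices at a node depend only on its depth, its standardized data and its list. Breaking ties uniformly at random gives a rule with memory $k$ and $K=1$.

## 4. Theoretical results

The main results are Theorem 4.4, which limits the number of further splits on strong variables once a node carries little signal, and Theorem 4.5, which establishes (1.1). The lower bounds for continuous covariates use two assumptions.

**ASSUMPTION 4.1.** *The rule treats the variables symmetrically. That is, the permutations of $\{1,\dots,p\}$ act on $\mathcal M$. Applying a permutation $\pi$ to the columns of $\mathcal D_A$ and to the incoming message preserves the probability of stopping, and changes the law of the output $(j,c,m_L,m_R)$ to that of $(\pi j,c,\pi m_L,\pi m_R)$.*

**ASSUMPTION 4.2.** *For a sufficiently large constant $C_0=C_0(s,q)$,*
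$$C_0(\log D)^2\log(KD)\le\log p\le n.$$

**REMARK 4.3.** With $K=O(1)$ and $D=O(\log n)$, the lower limit on $\log p$ is of order $(\log\log n)^3$. Every polynomial growth of $p$ is then covered. With $K$ and $D$ polynomial in $n$, the limit is of order $(\log n)^3$. The protected-list rule satisfies Assumption 4.1.

Call a node $A$ *weak* if $n_A(\mathrm{osc}_Af)^2\le(\log p)/256$. Let $\mathbf X$ be an independent test point. For $0<v<1$, let $A_v$ be the first node on its path with volume at most $v$, if there is one. Count the splits on each strong variable along the path from $A_v$ to the terminal node, and let $\nu$ be the $(k+1)$th largest of these $s$ counts.

**THEOREM 4.4.** *Let $k<s$. Under Assumptions 4.1 and 4.2, for every $f$, every $v\in(0,1)$ and every rule with memory $k$,*
$$E\big[\nu\cdot I(A_v\text{ exists and is weak})\big]\le C_q,$$
*where $C_q$ depends only on $q$.*

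Thus, below a weak node, a typical path keeps refining at most $k$ strong variables. The others receive a bounded number of cuts, however deep the tree is grown. This leads to the exact rate.

**THEOREM 4.5.** *There are constants $c,C>0$, depending only on $\alpha$, $s$ and $q$, such that the following hold for every $k\ge0$.*

*a. Under Assumptions 4.1 and 4.2, every tree estimator and every honest forest $\widehat f$ built from rules with memory $k$ satisfies*
$$\sup_{f\in\mathcal F(\alpha,s)}E\|\widehat f-f\|^2\ge cR_k.$$

*b. If $1\le\log p\le n$ and $D\ge\log_2n$, the protected-list rule satisfies*
$$\sup_{f\in\mathcal F(\alpha,s)}E\|\widehat f-f\|^2\le CR_k.$$

The exponent has a simple interpretation. A good tree first refines the $s-k$ variables that it cannot remember, while the nodes are still large. At resolution $h$ this takes about $h^{-(s-k)}$ splits, each costing $\log p$. It then refines the protected variables at constant cost per split. Balancing $h^{2\alpha}$ against $h^{-(s-k)}\log p/n$ gives the second term of (1.1).

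For a single tree without memory, the loss is not confined to a worst case.

**THEOREM 4.6.** *Let $f(x)=f_0(x^{(\mathcal S)})$, where $f_0\in C^1([0,1]^s)$ has a point at which all $s$ partial derivatives are nonzero. Under Assumptions 4.1 and 4.2, every tree estimator built from a rule with memory $0$ satisfies*
$$E\|\widehat f-f\|^2\ge c\,(\log p/n)^{2/(2+s)},$$
*where $c>0$ depends only on $f_0$ and $q$.*

Finally, let $\mathbf X$ be uniform on $\{-1,1\}^p$. A split now divides a node according to a variable not yet used on its path, and the midpoint splits in Table 1 are read in this way. Here we allow the rule to see the *entire ordered path* to the node, in addition to the node's data and message, and we do not assume symmetry. Let $\mathcal B(s)$ be the class of functions of $s$ variables that are bounded by one, and put
$$R_k'=\min\Big\{1,\ \frac{2^s+\big(s+2^{(s-k)_+}\big)\log p}{n}\Big\}.$$

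**THEOREM 4.7.** *There are absolute constants $c,C,C_0>0$ with the following property. Suppose that $D\ge s$ and $\log p\ge C_0(s\log D+\log K)$.*

*a. Every tree estimator and every honest forest with memory $k$ has maximal risk at least $cR_k'$ over $\mathcal B(s)$. The protected-list rule has maximal risk at most $CR_k'$.*

*b. Suppose also that $D\ge n$ and $k<s$. Every average of trees with memory $k$ whose terminal values are bounded in absolute value by $\max_i|Y_i|$, honest or not, has maximal risk at least $c\min\{s^{-2},\,2^{s-k}\log p/(sn)\}$.*

With binary covariates, therefore, knowing the earlier splitting variables is not enough. A node must be told about variables that have not yet been used, which is what muting does.

## 5. Comparison of methods

### 5.1. Competing methods

The following rules have memory $0$ and satisfy Assumption 4.1, provided that their cuts are restricted as in Section 3.1 and ties are broken at random.

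- CART, random forests and extremely randomized trees, with any number of variables sampled at a node.
- Look-ahead rules with any horizon.
- RLT with one-dimensional splits and no muting, with any embedded model that treats the standardized variables symmetrically. Its uniformly drawn cut point corresponds to $K=1$.
- Least squares trees with a depth limit or a penalty per terminal node.
- Posterior draws from Bayesian CART (Chipman et al., 1998) with known error variance, independent terminal values and a uniform prior on the splitting variable. The posterior probability of a split is proportional to its prior probability times the marginal likelihoods of the two daughters, so it depends only on the node's depth and data.

By Theorem 4.6, a single tree from any of these methods has risk at least a constant times $(\log p/n)^{2/(2+s)}$, even when $f$ is linear. With binary covariates no restriction on the cuts is needed. In particular, Theorem 4.7(b) applies to Breiman's forest with bootstrap samples, in-sample means and any number of trees, since its trees have depth at most $n$.

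### 5.2. Size of the gain

Table 2 evaluates (1.1) in two regimes. When $p$ is polynomial in $n$, the loss is logarithmic and one remembered name removes it. When $\log p$ is a power of $n$, the loss is polynomial and every name can matter.

**TABLE 2.** *Optimal risk for Lipschitz functions of $s=3$ variables*

| | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| $p=n$ | $(\log n/n)^{2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\log p=n^{3/5}$ | $n^{-4/25}$ | $n^{-1/5}$ | $n^{-4/15}$ | $n^{-2/5}$ |

## 6. Discussion

We have shown that passing variable names down a tree gives a benefit that neither a better splitting criterion nor honest averaging can provide. We close with comments on tuning, computation and the limits of the results.

### 6.1. Choosing the number of protected variables

If $\log p=n^\beta$ with $0<\beta\le s/(2\alpha+s)$, then $R_k$ is of order $n^{-2\alpha/(2\alpha+s)}$ exactly when $k\ge\beta(2\alpha+s)$. Choosing $k$ too large does no harm to the protected-list rule, because it pays only for the names it uses and the constant in Theorem 4.5(b) does not depend on $k$. Its error therefore depends on the true number of strong variables and not on a guess of that number. This is a property that Zhu et al. (2012, Section 6.3) sought for RLT.

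### 6.2. Computational intensity

The protected-list rule performs an exhaustive search. Its purpose is to show that the lower bound is attained, and we do not claim that RLT with an embedded random forest attains (1.1). The lower bounds hold regardless of computing time.

### 6.3. Future research

For continuous covariates, our lower bounds do not cover cuts arbitrarily close to the edge of a node, or forests whose terminal values reuse the growing sample. We expect that edge cuts can change the rate, because a rule could peel thin slices from a node that remains large. It would also be of interest to know whether boosting, in which later trees see the residuals of earlier ones, can take the place of memory.

## 7. Appendix

**Proof of Theorem 4.4.** By a *cell* we mean any hyperrectangle with an address of depth at most $D$, whether or not it occurs in the fitted tree. Starting the rule at a cell $A$ with a message $m$ produces a subtree. This subtree depends only on $\mathcal D_A$, on $m$, and on the seeds at and below the address of $A$.

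For $x\in A$, let $\nu(x;A,m)$ be the $(k+1)$th largest number of splits on a strong variable along the path of $x$ in this subtree. Define
$$N(A)=\max_{m\in\mathcal M}\frac1{|A|}\int_A\nu(x;A,m)\,dx,\qquad r(A)=2\Big(\frac{n_A}{\log p}\Big)^{1/2}\mathrm{osc}_Af.$$
A cell is weak exactly when $r(A)\le1/8$. Put
$$B_0=4^sKD^{s+1},\qquad B=2(1+B_0),\qquad \kappa=\frac{\log\{2K(s+1)B\}}{\log p}.$$
We choose $C_0$ in Assumption 4.2 so that $p\ge\max(D,s)$ and
$$\kappa\le\frac{q}{4(\log D)^2}\le\frac18.\tag{7.1}$$

**Step 1:** We first treat a fixed cell $A$. Condition on the set $I$ of labels of the observations in $A$. We show that
$$P(N(A)\ge1\mid I)\le B_0\,p^{-1+r(A)}.\tag{7.2}$$

Let $Q$ be the conditional law obtained by replacing $f$ on $A$ with one of its values there. Under $Q$, the law of $\mathcal D_A$ is invariant under permutations of the columns. For a set $J$ of $k+1$ variables, let
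$$G(J)=\sum_{m\in\mathcal M}Q\big(\text{the path of a uniform point of }A\text{, started with }m\text{, uses every variable in }J\big).$$

The standardized data of the daughters are determined by $\mathcal D_A$ and $(j,c)$, in a way that commutes with permutations. By induction on depth, Assumption 4.1 therefore extends to the whole subtree. Each permutation acts bijectively on $\mathcal M$, so $G(J)$ does not depend on $J$. A path uses at most $D$ variables, and summing over $J$ gives
$$G(J)\le|\mathcal M|\binom D{k+1}\Big/\binom p{k+1}\le K(p+1)^k(D/p)^{k+1}.$$
Now $\nu\le D$, and $\nu=0$ unless the path uses $k+1$ strong variables. By Markov's inequality,
$$Q(N(A)\ge1)\le D\sum_{J\subset\mathcal S,\ |J|=k+1}G(J)\le B_0/p.$$

This proves (7.2) when $r(A)=0$, and (7.2) is trivial when $r(A)\ge1$. Otherwise let $\theta=r(A)/2$. Given the covariates, the response vectors under $P$ and $Q$ are Gaussian with identity covariance. Their means are at squared distance at most $\theta^2\log p$. The likelihood ratio $\Lambda$ therefore satisfies
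$$(E_Q\Lambda^{1/\theta})^\theta\le\exp\{(1/\theta-1)\theta^2(\log p)/2\}\le p^{\theta/2}.$$
Hölder's inequality bounds the probability in (7.2) by $p^{\theta/2}(B_0/p)^{1-\theta}\le B_0p^{-1+r(A)}$.

**Step 2:** We next account for all ways of choosing splits from the data. Let
$$d(A)=(1-r(A))_+\,I(N(A)\ge1).$$
Set $U(A)=0$ at depth $D$. At smaller depths define
$$U(A)=\max\Big\{d(A),\ \max_{j,\ c\in\mathcal C_j}\big[U(A_L)+U(A_R)-I(j\notin\mathcal S)-\kappa\big]\Big\},\tag{7.3}$$
where $A_L$ and $A_R$ are the daughters under the split $(j,c)$. Note that $U\ge d\ge0$ at every depth. We claim that, for every fixed cell and label set,
$$E\big[p^{U(A)}\mid I\big]\le B.\tag{7.4}$$

This is clear at depth $D$, and we use induction towards the root. By (7.2), $E[p^{d(A)}\mid I]\le1+B_0=B/2$.

Condition on the seed at $A$ and fix a candidate $(j,c)$. Condition also on how $I$ is divided between the two daughters. Then $U(A_L)$ and $U(A_R)$ are independent, since they involve disjoint observations and disjoint seeds, and the induction hypothesis applies to each. There are at most $sK$ strong candidates and $pK$ noise candidates. Bounding the maximum by a sum, we get
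$$E\big[p^{U(A)}\mid I\big]\le\frac B2+\big(sK+pK\cdot p^{-1}\big)p^{-\kappa}B^2=B.$$
This proves (7.4). For the root $A_0$, Jensen's inequality now gives
$$EU(A_0)\le\log B/\log p\le1.\tag{7.5}$$

**Step 3:** We return to the fitted tree. It has at most $1/(qv)$ internal nodes of volume greater than $v$. Indeed, retaining only their splits gives a binary tree whose terminal nodes all have volume greater than $qv$.

At each internal node, (7.3) gives $U(A_L)+U(A_R)\le U(A)+2$. Consequently, if $\mathcal A$ is any family of disjoint nodes whose strict ancestors all have volume greater than $v$, then
$$\sum_{A\in\mathcal A}U(A)\le U(A_0)+\frac2{qv}.\tag{7.6}$$

Take $\mathcal A$ to consist of the first nodes of volume at most $v$ on their paths. By (7.5) and (7.6), $E\sum_{A\in\mathcal A}|A|U(A)\le1+2/q$. Lemma 7.1 below gives $N(A)\le C_1(1+U(A))$ for every weak cell. The expectation in the theorem is therefore at most
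$$E\sum_{A\in\mathcal A,\ A\text{ weak}}|A|\,N(A)\le C_1(2+2/q).\qquad\square$$

**Proof of Theorem 4.5.**

**Step 1:** Every estimator has maximal risk at least $c\{n^{-2\alpha/(2\alpha+s)}+\log p/n\}$. The first term is the classical $s$-dimensional bound (Stone, 1982). The second follows from Fano's inequality (Tsybakov, 2009, Chapter 2), applied to the $p$ orthogonal functions $\theta(x^{(j)}-1/2)$ with $\theta^2$ a small multiple of $\log p/n$. For part (a), it remains to obtain the second term of $R_k$ when $k<s$.

Define the constants
$$\eta=2^{-s}/12,\qquad\bar\nu=C_q/\eta,\qquad H=q^{-1-s\bar\nu}\eta^{-s}.$$
For a constant $H'\ge256H/\eta$, let
$$h=\Big\lceil(H'n/\log p)^{1/(2\alpha+s-k)}\Big\rceil^{-1},\qquad v=Hh^{s-k}.$$
Since $\log p\le n$, we can fix $H'$ so large that $v<1$. Take
$$f(x)=\theta\prod_{j\in\mathcal S}\sin(2\pi x^{(j)}/h),\qquad\theta=\frac{h^\alpha}{2\pi s}.$$
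We have $|f(x)-f(x')|\le h^\alpha\min\{1,\|x-x'\|_\infty/h\}$, so $f\in\mathcal F(\alpha,s)$ and $\mathrm{osc}_Af\le h^\alpha$ for every $A$. Moreover, $\|f\|^2=2^{-s}\theta^2$, which has the order of the second term of $R_k$.

**Step 2:** We show that every rule with memory $k$ satisfies
$$E\|\Pi_Tf\|^2\le\|f\|^2/4.\tag{7.7}$$

Among disjoint nodes, at most $\eta/v$ contain more than $nv/\eta$ observations. Hence the probability that $A_v$ exists and contains that many is at most $\eta$. If it contains no more, it is weak, because $nvh^{2\alpha}/\eta\le(\log p)/256$. By Theorem 4.4, the probability that $A_v$ is weak and $\nu>\bar\nu$ is also at most $\eta$.

Outside these two events, either the terminal node of $\mathbf X$ has volume greater than $v$, or $s-k$ strong variables are each cut at most $\bar\nu$ times from $A_v$ onwards. The product of any subset of the side lengths of a node is at least its volume, and $|A_v|>qv$. In both cases, then, the terminal node has $s-k$ strong sides whose product is at least
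$$q^{1+s\bar\nu}v=\eta^{-s}h^{s-k}.$$
One of these sides has length at least $h/\eta$. The integral of $\sin(2\pi t/h)$ over any interval is at most $h/\pi$ in absolute value, so $|\Pi_Tf(\mathbf X)|\le\eta\theta$. Altogether, $E\|\Pi_Tf\|^2\le3\eta\theta^2$, which is (7.7).

For a tree estimator, $\|\widehat f-f\|^2\ge\|f\|^2-\|\Pi_Tf\|^2$, so the risk is at least $3\|f\|^2/4$.

For an honest tree $\widehat f_T$, the conditional mean of a terminal value given $T$ is the mean of $f$ on that node, multiplied by the probability that the node contains an estimation point. Thus $E\langle\widehat f_T,f\rangle\le E\|\Pi_Tf\|^2$. By linearity, an honest forest satisfies $E\langle f-\widehat f,f\rangle\ge3\|f\|^2/4$. The Cauchy–Schwarz inequality then gives $E\|\widehat f-f\|^2\ge9\|f\|^2/16$. This proves (a).

**Step 3:** We prove an oracle inequality for the protected-list rule. Whenever $|f|\le1$,
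$$E\|\widehat f-f\|^2\le8\min_T\big\{\|f-\Pi_Tf\|^2+5L(T)/n\big\}.\tag{7.8}$$

At a node, give weight $2^{-w-1}p^{-w}$ to appending a particular sequence of $w$ names. Give weights $1/3$, $1/\{3i(i+1)\}$ and $1/(3p)$ to the individual actions of types (a), (b) and (c). The products of these weights sum to at most one at each node. By induction on depth, the resulting weights of all labeled trees also sum to at most one. Let $|T|$ be the number of terminal nodes. Since $e^4>6\cdot9$, we obtain
$$\sum_T9^{|T|}e^{-L(T)}\le1.\tag{7.9}$$

For $|g|\le1$, let $W(g)=\sum_i\{(Y_i-g(\mathbf X_i))^2-\epsilon_i^2\}$. Integrate out the errors and use $e^{-t}\le1-3t/4$ on $[0,1/2]$. This gives
$$Ee^{-W(g)/4}=\big(Ee^{-(g-f)^2(\mathbf X)/8}\big)^n\le e^{-3n\|g-f\|^2/32}.$$

For any real $z_0$, we have $\sum_{z\in\mathbb Z}e^{-(z-z_0)^2/16}\le1+4\sqrt\pi<9$. Also, $\|g-f\|\ge\|g-\Pi_Tf\|$ when $g$ is constant on the terminal nodes of $T$. Hence the sum of $e^{-n\|g-f\|^2/16}$ over the functions $g$ allowed on $T$ is at most $9^{|T|}$. By (7.9),
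$$E\sum_{T,g}\exp\Big\{\frac n{32}\|g-f\|^2-\frac{W(g)}4-L(T)\Big\}\le1.$$

Keep only the term of the selected pair $(\widehat T,\widehat f)$ and apply Jensen's inequality. For every fixed pair $(T,g)$,
$$\frac n8E\|\widehat f-f\|^2\le E\{W(\widehat f)+4L(\widehat T)\}\le n\|g-f\|^2+4L(T).$$
Rounding the values of $\Pi_Tf$ towards zero gives an allowed $g$ with $\|g-f\|^2\le\|f-\Pi_Tf\|^2+|T|/n$. Since $|T|\le L(T)$, (7.8) follows.

**Step 4:** Let $k'=\min(k,s)$ and
$$t_2=\Big\lfloor\frac{\log_2n}{2\alpha+s}\Big\rfloor,\qquad t_1=\min\Big\{t_2,\Big\lfloor\frac{\log_2(n/\log p)}{2\alpha+s-k'}\Big\rfloor\Big\}.$$
Consider the tree whose root lists $k'$ strong variables. On every path it first cuts each unlisted strong variable $t_1$ times, and then each listed variable $t_2$ times. Its depth is at most $\log_2n$, and
$$\|f-\Pi_Tf\|^2\le2^{-2\alpha t_1},\qquad L(T)\le C\big\{2^{st_2}+2^{(s-k')t_1}\log p\big\}.$$
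Both $2^{-2\alpha t_1}$ and $L(T)/n$ are $O(R_k)$. Substitution in (7.8) proves (b). $\square$

**Proof of Theorem 4.6.** Choose a cube $G\subset[0,1]^s$ of side $2\gamma_0$ on which every partial derivative of $f_0$ has absolute value at least $\gamma_1>0$. Let $G'$ be the concentric cube of side $\gamma_0$. Regard both as subsets of $[0,1]^p$, and set $\eta=\gamma_0^s/6$.

Let $\ell(A)$ be the longest strong side of $A$. Then $|A|\le\ell(A)^s$, and $\mathrm{osc}_Af\le c_f\ell(A)$ for a Lipschitz constant $c_f$. Put $\delta=c_1(\log p/n)^{1/(2+s)}$, where $c_1<1$ satisfies $c_f^2c_1^{2+s}\le\eta/256$.

**Step 1:** We show that, with probability at least $1-3\eta$, the terminal node of $\mathbf X$ has $\ell\ge c_2\delta$, for a constant $c_2>0$.

Let $\mathcal A$ consist of the first nodes on their paths with $|A|\ell(A)^2\le\delta^{2+s}$. A path that never meets $\mathcal A$ ends in a node with $\ell>\delta$. Each $A\in\mathcal A$ has $|A|\le\delta^s$. Comparison with its parent also gives $|A|\ell(A)^2>q^3\delta^{2+s}$.

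For $i\ge0$, let $\mathcal A_i$ contain the members of $\mathcal A$ with $4^{-i-1}\delta^s<|A|\le4^{-i}\delta^s$. These satisfy
$$\ell(A)\ge q^2\,2^i\delta.\tag{7.10}$$
We discard three sets of test points.

First, the members of $\mathcal A$ with $n_A>n|A|/\eta$ have total volume at most $\eta$. All other members are weak, by the choice of $c_1$.

Second, (7.5) and (7.6), with $v=4^{-i-1}\delta^s$, give $E\sum_{A\in\mathcal A_i}|A|U(A)\le1+8/q$. For a large enough constant $H$, the nodes $A\in\mathcal A_i$ with $U(A)>H(i+1)^2$ therefore have expected volume at most $\eta$, summed over all $i$.

Third, Lemma 7.1 gives $N(A)\le C\log(i+2)$ for every remaining $A\in\mathcal A_i$. Since $k=0$, the count in the definition of $N(A)$ is the largest count. Outside a fraction $\eta$ of $A$, no strong variable receives more than $C\log(i+2)/\eta$ further cuts.

For the points that remain, (7.10) shows that the terminal node has $\ell\ge q^2\delta\,2^iq^{C\log(i+2)/\eta}$. The factor multiplying $\delta$ is bounded away from zero over $i\ge0$, which proves the claim.

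**Step 2:** We may assume that $c_2\le\gamma_0/2$. Suppose that a terminal node $A$ has length at least $c_2\delta$ in a strong direction $j$. Each line in that direction that meets $A\cap G'$ meets $A\cap G$ in a segment of length at least $c_2\delta$. On this segment, the mean squared difference between $f$ and any constant is at least $(\gamma_1c_2\delta)^2/12$. Thus
$$\int_A(\widehat f-f)^2\ge|A\cap G'|\,(\gamma_1c_2\delta)^2/12.$$
By Step 1, such nodes cover an expected volume of at least $\gamma_0^s-3\eta=\gamma_0^s/2$ within $G'$. Summing over them completes the proof. $\square$

**Proof of Theorem 4.7.**

**Step 1:** The proof of (7.8) applies unchanged to binary covariates. Consider the tree whose root lists $k'=\min(k,s)$ strong variables. It first splits on the unlisted strong variables, and then on the listed ones in decreasing order of position. It represents $f$ exactly, and the $i$th listed variable is used at $2^{s-i}$ nodes. Hence
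$$L(T)\le8\cdot2^s+k'\log(2p)+2^{s-k'}\log p+\sum_{i\ge1}2^{s-i}\log\{i(i+1)\}.$$
Together with the trivial bound $\|\widehat f-f\|^2\le4$, this gives the upper bound.

Write $\chi_{\mathcal S}(x)=\prod_{j\in\mathcal S}x^{(j)}$. Every estimator has maximal risk at least $c\min\{1,(2^s+s\log p)/n\}$. This follows from Assouad's lemma on the $2^s$ cells of a fixed $\mathcal S$, and from Fano's inequality on the $\binom ps\ge p^{s/2}$ orthogonal functions $\theta\chi_{\mathcal S}$ (Tsybakov, 2009, Chapter 2). We may therefore assume that $k<s$.

**Step 2:** Let $t=s-k-1$. Draw $\mathcal S$ uniformly at random, and take $f=\theta\chi_{\mathcal S}$ with $0<\theta\le1$. Probabilities below include the choice of $\mathcal S$. Let $\mathcal E$ be the event that the path of the test point $\mathbf X$ uses every strong variable. Then $\Pi_Tf(\mathbf X)=f(\mathbf X)I(\mathcal E)$.

An ordered $t$-tuple $J$ of distinct variables determines a node $A_J$ containing $\mathbf X$. Start the rule there with message $m$. Let $\mathcal E_{J,m}$ be the event that the resulting path of $\mathbf X$, including $J$, uses all of $\mathcal S$.

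Let $Q$ be the law under which the responses are pure noise. Under $Q$ this path is independent of $\mathcal S$, so $Q(\mathcal E_{J,m})\le(D/p)^s$. The event involves only the responses in $A_J$, whose likelihood ratio is
$$\Lambda_J=\exp\Big[\sum_{i:\mathbf X_i\in A_J}\big\{\theta\chi_{\mathcal S}(\mathbf X_i)Y_i-\theta^2/2\big\}\Big].$$
Hence $P(\mathcal E_{J,m},\ \Lambda_J\le\sqrt p)\le\sqrt p\,(D/p)^s$.

There are at most $K2^kp^{s-1}$ pairs $(J,m)$, and $K2^kD^s\le p^{1/4}$ for large $C_0$. If necessary, extend the first $t$ levels of the fitted tree to a full binary tree. Let $\widehat J$ be the tuple followed by $\mathbf X$ in these levels. Then
$$P(\mathcal E)\le p^{-1/4}+P(\Lambda_{\widehat J}>\sqrt p).\tag{7.11}$$

**Step 3:** We prove the lower bound in (a). Put $\tau=n\theta^22^{-t}$. Given $\mathcal S$ and the covariates, the variables $\epsilon_i'=\chi_{\mathcal S}(\mathbf X_i)\epsilon_i$ are independent standard normals, and
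$$\log\Lambda_J=\theta\sum_{i:\mathbf X_i\in A_J}\epsilon_i'+n_{A_J}\theta^2/2.$$

There are at most $(2p)^{2^t}$ full trees of depth $t$ with a sign attached to each terminal node. Each gives a signed sum of the $\epsilon_i'$ with law $N(0,n)$. The expected maximum of these sums is at most $\{2n2^t\log(2p)\}^{1/2}$. Averaging over the $2^t$ equally likely nodes of $\mathbf X$, we obtain
$$E(\log\Lambda_{\widehat J})_+\le\{2\tau\log(2p)\}^{1/2}+\tau/2.$$

Choose $\theta^2=\min\{1,\,2^t\log p/(1600n)\}$. By Markov's inequality, the last probability in (7.11) is at most $1/8$. For large $C_0$ we get $P(\mathcal E)\le1/4$. Thus (7.7) holds on average over $\mathcal S$, and the argument that follows it gives maximal risk at least $9\theta^2/16$.

**Step 4:** For (b), choose $\theta^2=\min\{1/(10s^2),\,2^t\log p/(20sn)\}$. For each fixed $J$, the inequality $e^y-1\le2y$ on $[0,1]$ gives
$$E\Lambda_J^{4s}=\big[1+2^{-t}\{e^{2s(4s+1)\theta^2}-1\}\big]^n\le e^{20s^2\tau}\le p^s.$$
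Thus $P(\Lambda_J>\sqrt p)\le p^{-s}$. A union bound over $J$ in (7.11) gives $P(\mathcal E)\le2p^{-1/4}$.

Since $E\max_iY_i^2\le2n\le2D$, each tree satisfies
$$E\langle\widehat f_T,f\rangle=E\langle\widehat f_T,\Pi_Tf\rangle\le\theta\,(4Dp^{-1/4})^{1/2}\le\theta^2/2.$$
The last inequality holds for large $C_0$, because $\theta^2\ge1/(10D^2)$ and $p\ge D^{C_0}$. The same bound holds for any average of trees. By the Cauchy–Schwarz inequality, its risk averaged over $\mathcal S$ is at least $\theta^2/4$. $\square$

**LEMMA 7.1.** *Let $N$ and $U$ be as in the proof of Theorem 4.4, and assume (7.1). For every realization of the data and seeds, every weak cell $A$ satisfies*
$$N(A)\le C_1\{1+\log(1+U(A))\},$$
*where $C_1$ depends only on $q$.*

**Proof of Lemma 7.1.** Define
$$\phi(0)=0,\qquad\phi(u)=e^{1-1/u}\ \ (0<u\le1),\qquad\phi(u)=1+\log u\ \ (u\ge1).$$
This function is strictly increasing and 2-Lipschitz, and $\phi(u)\le1+\log(1+u)$. We need two further properties.

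*Property 1.* The constant $\gamma=\inf_{y\ge0}\{\phi(2y+1/2)-\phi(y)\}$ is positive. Indeed, the difference is continuous and positive, and it tends to $\log2$.

*Property 2.* For every $x\ge0$,
$$(1-q)\phi(x+\kappa)+\phi(\kappa)\le\phi(x)+2e/D.$$
To see this, let $x_0=1/(2\log D)<1/2$. Then $\kappa\le qx_0^2\le x_0$ and $\phi(2x_0)=e/D$. If $x\le x_0$, both terms on the left are at most $e/D$. If $x>x_0$, we use $(\log\phi)'\le x_0^{-2}$ on $[x_0,\infty)$, which gives $(1-q)\phi(x+\kappa)\le(1-q)e^q\phi(x)\le\phi(x)$.

Now set
$$\rho=\{q^2+(1-q)^2\}^{1/2}<1,\qquad b_1=\frac1{q\gamma},\qquad b_0=\frac{2+4b_1}q,\qquad b_2=\frac{4b_1}{1-\rho}.$$
For a cell $A$ of depth $t$, let $u(A)=(U(A)-1)_+$ and $\psi(A)=b_2r(A)+2eb_1(D-t)/D$. Since $\psi$ is bounded on weak cells by a constant depending only on $q$, it suffices to prove
$$N(A)\le b_0+b_1\phi(u(A))+\psi(A).\tag{7.12}$$

We use induction from depth $D$ towards the root. There is nothing to prove if $N(A)=0$, which includes depth $D$. Otherwise the message attaining $N(A)$ leads to a split on some variable $j$. Let the daughters be $A_1$ and $A_2$, in either order, with relative volumes $w_1,w_2\in[q,1-q]$. Adding one to a single count raises any order statistic by at most one, so
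$$N(A)\le I(j\in\mathcal S)+w_1N(A_1)+w_2N(A_2).\tag{7.13}$$

Write $r=r(A)$, $u=u(A)$ and $u_i=u(A_i)$. Both daughters are weak, since $r(A_i)\le r$. The Cauchy–Schwarz inequality and $n_{A_1}+n_{A_2}=n_A$ give $w_1r(A_1)+w_2r(A_2)\le\rho r$. Hence
$$w_1\psi(A_1)+w_2\psi(A_2)\le\psi(A)-b_1(4r+2e/D).\tag{7.14}$$
There are three cases.

(a) One daughter, say $A_2$, has $N(A_2)<1$. By (7.3), $u_1\le u+2$, so $\phi(u_1)\le\phi(u)+4$. Apply the induction hypothesis to $A_1$ in (7.13):
$$N(A)\le2+(1-q)b_0+4b_1+b_1\phi(u)+\psi(A).$$
This is (7.12), by the choice of $b_0$.

In the other two cases both daughters have $N\ge1$. Then $U(A_i)\ge d(A_i)\ge1-r$, and so $U(A_i)\ge1+u_i-r$. Order the daughters so that $u_1\ge u_2$.

(b) The split is on a strong variable. By (7.3),
$$u\ge u_1+u_2+1-2r-\kappa\ge u_1+u_2+1/2.$$
Property 1 gives
$$w_1\phi(u_1)+w_2\phi(u_2)\le\phi(u)-q\gamma=\phi(u)-1/b_1.$$
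Insert the induction hypothesis into (7.13) and use (7.14). The term $1/b_1$, multiplied by $b_1$, cancels the indicator, and (7.12) follows.

(c) The split is on a noise variable. Put $x=u+2r$. By (7.3), $u_1+u_2\le x+\kappa$. If $u_2\ge\kappa$, both $u_1$ and $u_2$ are at most $x$. If $u_2<\kappa$, then $w_1\phi(u_1)+w_2\phi(u_2)\le(1-q)\phi(x+\kappa)+\phi(\kappa)$, and Property 2 applies. In either event,
$$w_1\phi(u_1)+w_2\phi(u_2)\le\phi(x)+2e/D\le\phi(u)+4r+2e/D.$$
The indicator in (7.13) is zero, and (7.14) absorbs the last two terms. This proves (7.12) and the lemma. $\square$
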